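# Market Making Beyond i.i.d. Order Flow: Tight Regret Bounds Against Inventory-Skewed Quotes

Claude

*Autonomous unpublished manuscript*

## Abstract

A market maker repeatedly posts a bid and an ask, and must keep its inventory small and end with none. For i.i.d. valuations, Maran, Restelli and Stradi obtain $\widetilde O(T^{2/3})$ regret when the maker only sees which trades occur (*two-bit feedback*). They obtain $\widetilde O(\sqrt T)$, the full-feedback rate, when a *limit order book* (LOB) also reveals the valuations of those who do not trade. They ask what survives under adversarial valuations, and against which benchmark.

We determine how far these guarantees extend. Our main benchmark is the best *skewed rule*, which quotes on a price grid, lowers its quotes as its inventory grows, and respects an inventory limit $K$. Already for $K=\Theta(\log^2T)$, every algorithm suffers regret $\Omega(T/\log^3T)$ under two-bit feedback and $\Omega(T^{2/3}/\log^3T)$ with the order book, while the full-feedback rate is $\widetilde\Theta(\sqrt T)$. The lower bounds hold even if the learner has no inventory limit and the order flow consists of i.i.d. blocks of $O(\log^2T)$ rounds. We match the LOB bound, up to logarithmic factors, under either of two conditions that the hard instances satisfy.

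Finally, both i.i.d. rates do extend to adversarial valuations against fixed quotes with small inventory. Against fixed quotes that only balance at the end, no positive competitive ratio is attainable.

## 1 Introduction

Market makers manage inventory by moving their prices. A dealer who is long lowers both quotes, and a dealer who is short raises them. This *skewing* is the form that optimal policies take in the classical inventory models [AM80, AS08, GLF13]. It also gives a quoting rule a memory, since its inventory records past order flow.

Maran, Restelli and Stradi [MRS26] study how to learn quotes under inventory constraints when valuations are i.i.d. In their setting, limited feedback is a mild obstacle: two bits cost a polynomial factor, and the order book is as good as seeing all valuations. We show that both conclusions fail once the order flow has short-range dependence and the benchmark may skew.

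### 1.1 The Model

We use the protocol of [MRS26], except that the valuations $V_t^{\rm sell}\in(0,1]$ and $V_t^{\rm buy}\in[0,1)$ are fixed in advance by an adversary. In round $t\in[T]$, the maker posts $B_t<A_t$. It buys a unit if $V^{\rm sell}_t\le B_t$, sells a unit if $V_t^{\rm buy}\ge A_t$, and earns
$$r_t=A_t\,\mathbb I(V_t^{\rm buy}\ge A_t)-B_t\,\mathbb I(V_t^{\rm sell}\le B_t).$$
Its inventory $I_t$ must satisfy $I_0=I_T=0$. As in [MRS26], it may also force a sale with the pair $(0,0)$, or a purchase with $(1,1)$.

Under **two-bit** feedback, the maker sees the two trade indicators. Under **LOB** feedback, it also sees the valuation on each side that did not trade. Under **full** feedback, it sees both valuations.

**Definition 1.1.** A *skewed rule* with limit $K\ge 1$ posts $(b_i,a_i)$ when its inventory is $i\in\{-K,\dots,K\}$. Its prices are multiples of $1/N$ and satisfy
$$b_{-K}\ge\dots\ge b_K=0,\qquad 1=a_{-K}\ge\dots\ge a_K,\qquad b_i<a_{i+1}.$$
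The last condition says that a purchase followed by a sale is profitable.

Let $\mathrm{OPT}^{\rm skew}_K$ be the largest revenue of a skewed rule that starts and ends with zero inventory. The regret is
$$R_T:=\mathrm{OPT}_K^{\rm skew}-\sum_{t=1}^Tr_t.$$
We also write $\mathrm{OPT}_K^{\rm fix}$ for the largest revenue of a fixed real pair $b<a$ whose inventory stays in $[-K,K]$ and ends at zero. The two benchmarks proposed in [MRS26] are $\mathrm{OPT}^{\rm Weak}_{\rm Adv}=\mathrm{OPT}_0^{\rm fix}$ and $\mathrm{OPT}_{\rm Adv}=\mathrm{OPT}_T^{\rm fix}$.

> **Research Question:** Against which benchmarks do the i.i.d. rates survive, and how much is the order book worth when they do not?

### 1.2 Related Work

**Market making.** The closest work is [MRS26], whose open problems we address. Abernethy and Kale [AK13] compete under full feedback with finitely many strategies that carry inventory. Our full-feedback upper bound uses their idea of switching rarely. The market-value model of [CCCFP25] and its order-book versions [MR26, VSM26] have no inventory constraint. To our knowledge, no separation between LOB and full feedback was known under inventory constraints.

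**Adversarial dynamics.** Parities yield computational hardness for Markov decision processes with adversarial transitions [ABKSS13]. Under bandit feedback, regret can be exponential in the episode length [TWYS21]. Costly revealing actions yield $T^{2/3}$ lower bounds for feedback graphs [ACDK15] and for partially observed processes [CWXMB23]. We borrow both themes. Those constructions choose the dynamics or the observations freely, whereas here the market fixes both.

**Online learning with budget constraints.** Our impossibility result for $\mathrm{OPT}_{\rm Adv}$ is a spend-or-save argument [ISSS22]. Our positive result for fixed pairs adapts the slowly moving multipliers of [LDPSM19, BLMSX25].

### 1.3 Technical Challenges

**On the benchmark.** A skewed rule cannot see the time, and its only memory is a counter to which it responds monotonically. It must nevertheless beat learners with unlimited memory and inventory.

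**On the feedback.** With the order book, a wide quote reveals the outcome of every narrower one. If several quotes are equally profitable, the learner simply posts the widest. A lower bound therefore needs many optimal rules that cannot all be watched for free.

**On the hidden inventory.** A learner that has not followed a rule does not know the rule's inventory. A wrong guess may affect revenue for arbitrarily long.

### 1.4 Overview of the Results

Call a valuation sequence *uncrossed* if $V_t^{\rm buy}\le V_t^{\rm sell}$ for every $t$. This includes all markets with one taker per round. Call a rule *staggered* if, for every $i$, $b_i=b_{i+1}$ or $a_i=a_{i+1}$.

#### Main Results of Sections 5 and 6

**Theorem (informal version of Theorems 5.1, 6.2, 6.3 and 6.4).** *Let $C\ln^2T\le K\le\mathrm{polylog}(T)$ and $\sqrt T\le N\le T$. Restrict either the adversary to uncrossed sequences or the benchmark to staggered rules. The minimax expected regret is*
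$$\widetilde\Theta(T)\ \text{ with two bits},\qquad \widetilde\Theta(T^{2/3})\ \text{ with the LOB},\qquad\widetilde\Theta(\sqrt T)\ \text{ with full feedback}.$$

The lower bounds allow the learner unlimited inventory, while the upper bounds keep $|I_t|\le K$. Only the LOB upper bound needs one of the two restrictions.

#### Main Results of Section 7

Against $\mathrm{OPT}_K^{\rm fix}$, we obtain regret $\widetilde O(T^{2/3}+\sqrt{KT})$ with two bits and $\widetilde O(\sqrt{(K+1)T})$ with the LOB. Hence adversarial valuations alone do not cause the collapse above. Regret becomes linear, even under full feedback, if we remove the benchmark's inventory limit or the price grid of the skewed rules.

## 2 Techniques and Proofs at a Glance

We use the inventory as a counter. Sellers drive a rule through a series of inventory zones, and in each zone its bid accepts or rejects one marginal seller. Its final inventory, and hence its next ask, records the number of rejections. We then tilt the next buyer's distribution according to the *parity* of this number. The rule's bids form a secret key.

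**Two-Bit Feedback.** One comparison often fails to determine what both candidate bids would have done. Over logarithmically many zones, the parity becomes almost independent of the learner's observations. The rule collects the tilt in every block, and the learner never detects it.

**LOB Access.** The learner can now see every marginal seller by risking a rejection, at a small cost. We make these sellers informative about the buyer, and arrange them in correlated pairs. Inspecting one member of a pair pays for itself, but inspecting the second does not. This gives exponentially many optimal rules, and a price for watching all of them.

For the upper bound, we simulate a rule from its two extreme inventories, as in monotone coupling [PW96], and post the wider quote on each side. This nearly matches the rule from every starting inventory at once. We estimate its revenue from windows of many lengths, as in multilevel Monte Carlo [G08].

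## 3 Preliminaries

Throughout, $N$ is a multiple of $8$, $K\le T$, and $C$ is a sufficiently large absolute constant. Bidding $0$ or asking $1$ *withdraws* that side. Under LOB feedback, the pair $(0,1)$ reveals both valuations. An inventory in $[-K,K]$ can be closed in $K$ rounds at cost at most $K$.

The *margin* of a sale is $A_t-\frac12$, and that of a purchase is $\frac12-B_t$. Whenever $I_T=0$, total revenue equals total margin. In our constructions, an unmentioned buyer has valuation $0$ and an unmentioned seller has valuation $1$. Trading with them has negative margin. We prove lower bounds for random sequences, which implies them for some fixed sequence.

**Lemma 3.1.** *Suppose the sequence is uncrossed or the rule is staggered. Run two copies of the rule from inventories $l\le h$. Their order is preserved, and their distance never increases. It decreases whenever they make different trading decisions.*

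*Proof.* The purchase indicator is nonincreasing in the inventory, and the sale indicator is nondecreasing. Thus $h-l$ falls by the number of sides on which the copies differ. The order can reverse only if $h=l+1$ and they differ on both sides. That requires
$$b_{l+1}<V_t^{\rm sell}\le b_l<a_{l+1}\le V_t^{\rm buy}<a_l,$$
which either hypothesis excludes. ∎

## 4 Preliminary Results: The Counting Game

We reduce both main lower bounds to a game without inventory. Assume $T\ge C$, and set
$$k=\lceil7\ln T\rceil,\qquad\gamma=\frac1{256k},\qquad w=\frac1{16},\qquad y_z=\frac{1+z/k}8\quad(z=0,\dots,k).$$

### 4.1 The Test Buyer

For $f:\{0,\dots,k\}\to[-\gamma,\gamma]$, define $Q_f$ on $\{0\}\cup\{\frac12+y_z\}_{z=0}^k$ by
$$Q_f\big(V\ge\tfrac12+y_z\big)=\frac{w+f(z)}{y_z}.$$

**Lemma 4.1.** *Each $Q_f$ is a probability distribution, the map $f\mapsto Q_f$ is affine, and*
$$\mathrm{KL}(Q_f\|Q_{f'})\le2^{13}k^2\|f-f'\|_\infty^2.$$

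*Proof.* Under $Q_0$, the atoms at $0$ and $3/4$ have masses $1/2$ and $1/4$. Every other atom has mass $w(1/y_z-1/y_{z+1})\ge1/(8k)$. The masses are affine in $f$, and changing $f$ to $f'$ changes each by at most $16\|f-f'\|_\infty$. Hence all masses of $Q_f$ are at least $1/(16k)$. Bounding KL by the $\chi^2$ divergence gives $(k+2)\cdot16k\cdot256\|f-f'\|^2_\infty$, which suffices. ∎

Against $Q_f$, the ask $\frac12+y_z$ has expected margin $w+f(z)>0$. Any other ask does no better than the next of these prices above it, or than $3/4$ if there is none.

### 4.2 The Game and Its Embedding

A *counting game* consists of a length $m\in\{k,2k\}$, a cost $c\in[0,\frac14]$, a law $\mu$ on $\{0,1,2\}^m$, and a payoff $g(x,z)\in[-\gamma,\gamma]$. Put $n=m(k+1)$. The game lasts
$$M=\lfloor T/(17n+1)\rfloor=\Theta(T/k^2)$$
days. Each day, a fresh hidden $x\sim\mu$ is drawn, and play proceeds as follows.

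1. For $j=1,\dots,m$, the player chooses a threshold $\tau_j\in\{0,1,2,3\}$ and pays $c$ if $x_j<\tau_j$. It observes $\mathbb I(x_j<\tau_j)$ in the two-bit game, and $\min\{x_j,\tau_j\}$ in the LOB game.
2. The player guesses $z\in\{0,\dots,k\}$ and gains $g(x,z)$. It observes only a sample from $Q_{g(x,\cdot)}$.

The *score* is the expected total gain minus payments. A *key* is a vector $s\in\{0,1,2\}^m$ with at most $k$ nonzero entries. It plays $\tau=s$ every day and guesses
$$\nu_s(x):=\#\{j:x_j<s_j\}.$$

**Proposition 4.2.** *Let $K\ge20k^2$ and $N\ge100k$. Every counting game induces a distribution over uncrossed sequences. Every market-making algorithm induces a player, which does not depend on $g$, such that for every key $s$,*
$$\mathbb E[R_T]\ge\mathrm{score}(s)-\mathrm{score}(\text{player})-\frac{10kT}N-1.$$
*This remains true if the benchmark is restricted to staggered rules.*

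*Proof.* Let $p$ be the largest grid price at most $\frac12-c$. Each day has four phases.

1. *Counting.* For $j=1,\dots,m$, send $k$ sellers of valuation $p-(3j+2)/N$, followed by a *probe* seller of valuation $p-(3j+x_j)/N$.
2. *Test.* Send one buyer drawn from $Q_{g(x,\cdot)}$.
3. *Unwinding.* Send $8n$ independent buyers drawn from $Q_0$.
4. *Refill.* Send $8n$ sellers of valuation $\frac12$.

Rounds after day $M$ have no takers. Write $\beta=M\big(cn+(8n+1)w\big)$.

**The learner.** Its bid at probe $j$ accepts exactly the values $x_j\ge\tau_j$, for some $\tau_j\in\{0,1,2,3\}$. Its feedback there is that of the game. Its test ask determines a guess, by the rounding described after Lemma 4.1. The induced player makes these choices and simulates all other rounds itself.

A purchase during counting has margin at most $c+9k/N$. The expected test margin is at most $w+\mathbb E[g(x,z)]$. Each unwinding round has expected margin at most $w$, and every remaining trade has nonpositive margin. The learner's expected revenue is therefore at most
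$$\beta+\mathrm{score}(\text{player})+9kT/N.$$

**The rule.** Let zone $j$ consist of the inventories $(j-1)(k+1),\dots,j(k+1)-1$. Apart from $b_K=0$ and $a_{-K}=1$, define the rule as follows.

- It bids $\frac12$ at negative inventories and $p-(3j+s_j)/N$ in zone $j$. Above zone $m$, it keeps the bid of zone $m$.
- At inventory $n-z$, for $0\le z\le k$, it asks $\frac12+y_z$ rounded down to the grid. It asks $\frac34$ below these inventories and $\frac58$ above them.

This is a staggered skewed rule. Suppose it starts a day at zero. We claim that during counting it rejects exactly the probes with $x_j<s_j$.

Argue by induction on $j$. During stage $j$ its zone is at most $j$, so it accepts the $k$ ordinary sellers. It has rejected at most $k$ earlier probes. Its inventory at probe $j$ therefore lies between $j(k+1)-1-k$ and $j(k+1)-1$, which is zone $j$. This proves the claim.

The rule thus meets the test buyer with inventory $n-\nu_s(x)$. If it starts every day at zero, its expected total margin is at least $\beta+\mathrm{score}(s)-T/N$.

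It remains to check that it returns to zero. Its inventory never leaves $[-8n,n]\subset(-K,K)$. By Hoeffding's inequality, except with probability $e^{-n/4}$, at least $n$ unwinding buyers have valuation $\frac34$. In that case unwinding ends at a nonpositive inventory, and refill brings it to exactly zero. Since $\mathrm{OPT}^{\rm skew}_K\ge0$, failures cost at most $T^2e^{-n/4}\le1$ in expectation. ∎

### 4.3 Planting a Parity

Consider a *base game* with payoff $g_0$, and a set $\mathcal S$ of keys. Assume that every key in $\mathcal S$ is optimal among all strategies for a single day of the base game. For $s\in\mathcal S$ and $0<\varepsilon\le\gamma-\|g_0\|_\infty$, the *planted game* has payoff
$$g_s(x,z)=g_0(x,z)+\varepsilon(-1)^{z+\nu_s(x)}.$$

Fix a player. Let $\mathbb P_0$ and $\mathbb P_s$ be the laws of its transcript, including its random seed, in these games. Let $\phi_{s,d}$ be the conditional mean of $(-1)^{\nu_s(x)}$ just before the guess on day $d$. Since $x$ is fresh each day, this is the same function of the transcript in all the games. Put
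$$U:=\operatorname*{avg}_{s\in\mathcal S}\ \mathbb E_0\sum_{d=1}^M|\phi_{s,d}|.$$

**Proposition 4.3.** *For some $s\in\mathcal S$, in the game with payoff $g_s$,*
$$\mathrm{score}(s)-\mathrm{score}(\text{player})\ge\varepsilon\big(M-U-64k\varepsilon M\sqrt U\big).$$

*Proof.* Let $v$ be the optimal one-day score of the base game. The key $s$ scores $M(v+\varepsilon)$.

Conditionally on earlier days, the player uses some one-day strategy. Its payments and its gain from $g_0$ thus contribute at most $v$ per day. The planted term contributes at most $\varepsilon|\phi_{s,d}|$ in conditional expectation. The score difference is therefore at least
$$\varepsilon\Big(M-\mathbb E_s\sum_d|\phi_{s,d}|\Big).$$

Under $\mathbb P_0$ and $\mathbb P_s$, only the test samples have different conditional laws. Because $Q_f$ is affine in $f$, those laws on day $d$ are $Q_f$ and $Q_{f'}$, with $f'(z)-f(z)=\varepsilon(-1)^z\phi_{s,d}$. The chain rule, Lemma 4.1 and $\phi_{s,d}^2\le|\phi_{s,d}|$ give
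$$\operatorname*{avg}_s\mathrm{KL}(\mathbb P_0\|\mathbb P_s)\le2^{13}k^2\varepsilon^2U.$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $64k\varepsilon\sqrt U$. Since $\sum_d|\phi_{s,d}|\in[0,M]$, we obtain
$$\operatorname*{avg}_s\ \mathbb E_s\sum_d|\phi_{s,d}|\le U+64k\varepsilon M\sqrt U.\qquad∎$$

## 5 Two-Bit Feedback

Never trading has regret at most $T$. With two bits, no algorithm improves on this by more than a polylogarithmic factor.

**Theorem 5.1.** *Let $T\ge C$, $K\ge C\ln^2T$ and $N\ge C\ln^4T$. For every two-bit algorithm, there is an uncrossed sequence on which*
$$\mathbb E[R_T]\ge\frac T{C\ln^3T},$$
*even against staggered rules.*

*Proof.* Take $m=k$, $c=0$, $g_0=0$, and $\mu$ uniform on $\{0,1,2\}^k$. Let $\mathcal S=\{1,2\}^k$ and $\varepsilon=\gamma$. Every strategy is optimal in the base game.

Given the observations before a guess, the coordinates of $x$ remain independent, and $x_j$ is uniform on some set $E_j$. Therefore $\operatorname{avg}_s|\phi_{s,d}|=\prod_j\psi_j$, where
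$$\psi_j=\frac12\sum_{\sigma=1}^2\Big|\,\mathbb E\big[(-1)^{\mathbb I(x_j<\sigma)}\mid x_j\in E_j\big]\Big|.$$
There are two cases.

- If $\tau_j\in\{0,3\}$, then $E_j=\{0,1,2\}$ and $\psi_j=\frac13$.
- If $\tau_j\in\{1,2\}$, then with probability $\frac13$ the set $E_j$ is a singleton and $\psi_j=1$. Otherwise it is $\{0,1\}$ or $\{1,2\}$, and $\psi_j=\frac12$.

In both cases, the mean of $\psi_j$ given the earlier observations is at most $\frac23$. Hence $U\le M(2/3)^k\le1/T$.

Since $64k\gamma=\frac14$, Proposition 4.3 gives a score difference of at least $\gamma M/2=\Omega(T/k^3)$. For large $C$, the error terms in Proposition 4.2 are at most half of this. ∎

## 6 LOB Access

We first show that the order book restores a polynomial rate. We then prove that its exponent is optimal, and compare it with full feedback.

### 6.1 Following a Rule Without Knowing Its Inventory

For a rule $\pi$ and an interval of rounds $W$, let $F_\pi(W)$ be the largest revenue of $\pi$ on $W$ over all starting inventories.

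The procedure $\mathrm{Envelope}(\pi,W)$ simulates two copies of $\pi$. Their inventories $l$ and $h$ start at $-K$ and $K$. It posts $(b_h,a_l)$, withdrawing the bid if its actual inventory is $K$ and the ask if it is $-K$. It may be told to *skip* some rounds, in which it posts $(0,1)$. Its quotes are at least as wide as those of both copies, so LOB feedback determines their trades.

**Lemma 6.1.** *Suppose the sequence is uncrossed or $\pi$ is staggered. From any actual inventory in $[-K,K]$, and with $\sigma$ skipped rounds, $\mathrm{Envelope}(\pi,W)$ earns at least $F_\pi(W)-4K-2\sigma$.*

*Proof.* By Lemma 3.1, the two copies disagree in at most $2K$ rounds, and the copy attaining $F_\pi(W)$ stays between them. Every trade of the learner is also made by this best copy, at a price no better than the learner's.

The learner's loss is thus at most the number of sales of the best copy that it misses. Each occurs in a disagreement round, a skipped round, or a *blocked* round. In a blocked round, the lower copy sells while the actual inventory $I$ equals $-K$.

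To count blocked rounds, track $(l-I)_+$, which starts at zero. In each round, process sales before purchases. Sales never increase this quantity. A blocked sale decreases it by one, because a copy that sells has $l>-K$.

Purchases increase it by at most one, and only if the lower copy buys and the learner does not. That requires a disagreement, a skip, or $I=K$ at the start of the round. In the last case the round starts with $l<K$, so it ends with $l-I\le0$. There are therefore at most $2K+\sigma$ blocked rounds. ∎

### 6.2 Our Algorithm

Fix an integer $J\ge0$, and put
$$\delta=2^{-J},\qquad L=J+1,\qquad q=\frac\delta L,\qquad\eta=\frac{\delta^2}{12L^2K}.$$
Fill the first $T-K$ rounds with as many *blocks* of length $K2^J$ as fit, and let $T'$ be their total length. Split each block dyadically. A *window of level $j$* has length $K2^j$.

For a window $W$ of positive level with halves $W'$ and $W''$, define
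$$D_\pi(W)=F_\pi(W')+F_\pi(W'')-F_\pi(W)\in[0,2|W|].$$
It is nonnegative because each half may choose its own starting inventory.

An *expert* is a pair $(\pi,j)$, where $\pi$ is a rule of the benchmark class and $0\le j\le J$. Its gain on a block $\mathcal B$ is
$$
\begin{aligned}
G_{\mathcal B}(\pi,j)&:=\sum_{\text{level}(W)=j}\big(F_\pi(W)-4K\big)\\
&\;=\sum_{\text{level}(W)=0}F_\pi(W)-\sum_{1\le\text{level}(W)\le j}D_\pi(W)-4K2^{J-j},
\end{aligned}\tag{1}
$$
where all sums are over windows in $\mathcal B$.

**Algorithm 1 (Multilevel Envelope Market Maker).** Give every expert weight $1$. In each block $\mathcal B$:

1. Draw an expert $(\pi,j)$ with probability proportional to its weight.
2. Independently mark each window of each level with probability $q$.
3. Run Envelope for $\pi$ on every level-$j$ window, skipping all rounds that lie in a marked window.
4. For every expert, form $\widehat G_{\mathcal B}$ from the second line of (1), multiplying the term of each window $W$ by $\mathbb I(W\text{ is marked})/q$.
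5. Multiply each expert's weight by $1+\eta\widehat G_{\mathcal B}$.

After the last block, close the inventory and stop trading.

Step 4 is possible because all valuations in a marked window are observed. Step 5 is the Prod update of [CMS07]. We use it because only the comparator's estimates will have small variance.

### 6.3 Theoretical Guarantees of Algorithm 1

**Theorem 6.2.** *Let $N\le T$. Suppose the sequence is uncrossed, or the benchmark is restricted to staggered rules. For a suitable $J$, Algorithm 1 satisfies $|I_t|\le K$ for all $t$, $I_T=0$, and*
$$\mathbb E[R_T]=O\big((KT)^{2/3}\log T\big).$$

*Proof.* The inventory guarantees hold by construction. Fix an optimal rule $\pi$, and let $S_j$ be the sum of $F_\pi(W)$ over all level-$j$ windows. Then $S_j$ is nonincreasing in $j$, and $S_J$ is at least the revenue of $\pi$ in the first $T'$ rounds.

The total gain of $(\pi,j)$ is $S_j-4T'2^{-j}$. Let $j^*$ maximize it, and put $e=(\pi,j^*)$. Comparing with $j=J$ gives
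$$\sum_{\mathcal B}G_{\mathcal B}(e)\ge\mathrm{OPT}_K^{\rm skew}-(T-T')-4\delta T.\tag{2}$$

We next bound the variance for this expert. For $1\le j\le j^*$, optimality of $j^*$ gives
$$\sum_{\text{level}(W)=j}D_\pi(W)=S_{j-1}-S_j\le S_{j-1}-S_{j^*}\le8T2^{-j}.$$
Each summand lies in $[0,2K2^j]$, so their squares sum to at most $16KT$. At level zero, $\sum_WF_\pi(W)^2\le KT$. The estimates are unbiased, the marks are independent, and $|G_{\mathcal B}|\le5K/\delta$. Hence
$$\sum_{\mathcal B}\mathbb E\big[\widehat G_{\mathcal B}(e)^2\big]\le\frac{25KT}\delta+\frac{16LKT}q\le\frac{41L^2KT}\delta.\tag{3}$$

Every expert satisfies $|\widehat G_{\mathcal B}|\le6L^2K/\delta^2=1/(2\eta)$. Let $p_{\mathcal B}$ be the distribution in Step 1, and let $\Lambda\le\ln L+4K\ln(N+1)$ be the logarithm of the number of experts. Compare the total weight with the weight of $e$, using $u-u^2\le\ln(1+u)\le u$ for $|u|\le\frac12$. This yields
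$$\sum_{\mathcal B}\langle p_{\mathcal B},\widehat G_{\mathcal B}\rangle\ge\sum_{\mathcal B}\widehat G_{\mathcal B}(e)-\frac\Lambda\eta-\eta\sum_{\mathcal B}\widehat G_{\mathcal B}(e)^2.\tag{4}$$

The expected number of skipped rounds is at most $LqT=\delta T$. By Lemma 6.1, the learner's expected revenue is at least
$$\sum_{\mathcal B}\mathbb E\langle p_{\mathcal B},G_{\mathcal B}\rangle-2\delta T-K.$$
The distribution $p_{\mathcal B}$ depends only on earlier blocks. Take expectations in (4), and use (2), (3) and $T-T'\le2K/\delta$. We get
$$\mathbb E[R_T]=O\Big(\delta T+\frac{\Lambda L^2K}{\delta^2}\Big).$$
Choose $\delta$ within a factor of two of $(K^2/T)^{1/3}\ln T$. If that quantity exceeds $1$, the claimed bound is trivial. ∎

### 6.4 Lower Bound

**Theorem 6.3.** *Let $T\ge C$, $K\ge C\ln^2T$ and $N\ge\sqrt T$. For every LOB algorithm, there is an uncrossed sequence on which*
$$\mathbb E[R_T]\ge\frac{T^{2/3}}{C\ln^3T},$$
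*even against staggered rules.*

*Proof.* **The base game.** Let $m=2k$. Draw independent pairs $(X_j,Y_j)$, for $j\in[k]$, of uniform bits that agree with probability $\frac34$. Set $x_{2j-1}=1-X_j$ and $x_{2j}=1-Y_j$.

Threshold $0$ costs nothing and reveals nothing. Any positive threshold *inspects* the bit: it reveals the bit and costs at least $c$ times its value, with equality for threshold $1$.

Define
$$\Theta_j=\tfrac12+\tfrac23(X_j+Y_j-1),\qquad\Theta=\sum_{j=1}^k\Theta_j.$$
Direct calculation gives
$$\mathbb E[\Theta_j\mid X_j]=X_j,\qquad\operatorname{Var}(\Theta_j)=\tfrac13,\qquad\operatorname{Var}(\Theta_j\mid X_j)=\tfrac1{12},\tag{5}$$
and likewise for $Y_j$. Let
$$\kappa=\frac\gamma{4k^2},\qquad c=\frac\kappa2,\qquad g_0(x,z)=-\kappa(z-\Theta)^2.$$
Since $|z-\Theta|\le7k/6$, we have $\|g_0\|_\infty\le\gamma/2$. Let $\mathcal S$ consist of the $2^k$ keys that use thresholds $(1,0)$ or $(0,1)$ on each pair.

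**All these keys are optimal.** Given a day's observations before the guess, the pairs remain independent. The expected loss from guessing is therefore at least $\kappa$ times the sum of the conditional variances of the $\Theta_j$. Charge each pair its payments plus $\kappa$ times its conditional variance. By (5):

- Without inspection, the charge is $\kappa/3$.
- A first inspection costs at least $c/2=\kappa/4$ in conditional expectation. It lowers the variance charge by $\kappa/4$.
- A second inspection costs at least $c/4=\kappa/8$ in conditional expectation, whatever the first bit was. It lowers the variance charge by only $\kappa/12$.

Thus any strategy has one-day score at most
$$-\frac{k\kappa}3-\frac\kappa{24}\,\mathbb E[\text{number of pairs inspected twice}].\tag{6}$$
A key in $\mathcal S$ guesses the sum of its inspected bits. By (5), this is the conditional mean of $\Theta$. It therefore scores exactly $-k\kappa/3$ per day, which is optimal.

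**Information requires second inspections.** Let $\Delta$ be the expected total number of pairs that the player inspects twice in the base game. The quantity $\operatorname{avg}_s|\phi_{s,d}|$ is a product over the pairs. A pair contributes $0$ if uninspected, $\frac12(1+\frac12)=\frac34$ if inspected once, and $1$ if inspected twice. On a day without second inspections, the product is at most $(3/4)^k\le T^{-2}$. Hence $U\le\Delta+1$.

If $\Delta\ge T^{2/3}$, then by (6) the player trails every key of $\mathcal S$ in the base game by at least
$$\kappa T^{2/3}/24=\Omega(T^{2/3}/k^3).$$

Otherwise $U\le2T^{2/3}\le M/4$. Take $\varepsilon=T^{-1/3}/(512k)\le\gamma/2$, so that $64k\varepsilon\sqrt U\le\frac14$. By Proposition 4.3, in some planted game the player trails the key by at least
$$\varepsilon M/2=\Omega(T^{2/3}/k^3).$$

In both cases we conclude by Proposition 4.2, whose error terms are $O(\sqrt T\log T)$. ∎

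### 6.5 Comparison with Full Feedback

**Theorem 6.4.** *Let $K\ge2$ and $N\le T$. Under full feedback, some algorithm keeps $|I_t|\le K$ and has $\mathbb E[R_T]=O(K\sqrt{T\log T})$ on every sequence. Every algorithm has $\mathbb E[R_T]=\Omega(\sqrt T)$ on some uncrossed sequence, even against staggered rules.*

*Proof.* Consider $E$ experts with rewards in $[-1,1]$ fixed in advance. For any $\eta\le\frac12$, the Shrinking Dartboard algorithm [GVW10] has expected regret $O(\eta T+\eta^{-1}\ln E)$ and switches $O(\eta T)$ times in expectation.

Run it on the at most $(N+1)^{4K}$ rules, simulating each from inventory zero. Post the chosen rule's quotes, withdrawing a side when at the limit, and close the inventory in the last $K$ rounds.

Apply the counting argument of Lemma 6.1 with $l=h$ equal to the chosen rule's simulated inventory. After a switch, $(l-I)_+\le2K$, and it does not increase until the next switch. So each switch causes at most $2K$ missed sales. The regret is $O(K\eta T+K\eta^{-1}\log T)$, and optimizing $\eta$ gives the upper bound.

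For the lower bound, alternate an independent buyer, uniform on $\{\frac58,\frac34\}$, with a seller of valuation $\frac12$. The learner's expected margin is at most $\frac18$ per buyer.

Consider the two rules that bid $\frac12$ when short and $0$ otherwise, and that ask $\frac58$ or $\frac34$, respectively. Per buyer, the first earns $\frac18$ and the second earns $\frac18(1+\xi)$, for independent uniform signs $\xi$. By Khintchine's inequality, the better of their totals exceeds the learner's by $\Omega(\sqrt T)$ in expectation. ∎

## 7 Other Benchmarks

### 7.1 Fixed Pairs with Bounded Inventory

**Theorem 7.1.** *Let $K\ge0$ and $H=\lceil\sqrt{(K+1)T}\rceil$. On every sequence, one can keep $|I_t|\le H$ and attain expected regret against $\mathrm{OPT}_K^{\rm fix}$ of $\widetilde O(T^{2/3}+H)$ with two bits, and $\widetilde O(H)$ with the LOB.*

*Proof.* We may assume $H<T$, since otherwise never trading suffices. Reserve the last $H$ rounds for closing, which adds $O(H)$ regret. In the first $T'=T-H$ rounds, let $\lambda_t=\frac12-I_{t-1}/(2H)$. Run two learners on a price grid of mesh $1/n$, with rewards
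$$u_t(a)=(a-\lambda_t)_+\,\mathbb I(V_t^{\rm buy}\ge a),\qquad v_t(b)=(\lambda_t-b)_+\,\mathbb I(V_t^{\rm sell}\le b).$$
Post their proposals, withdrawing an ask that is at most $\lambda_t$ and a bid that is at least $\lambda_t$. Then $B_t<A_t$ and $|I_t|\le H$. The learners' combined reward is $r_t+\lambda_t(I_t-I_{t-1})$, and
$$\sum_{t\le T'}\lambda_t(I_t-I_{t-1})=\frac{I_{T'}}2-\frac{I_{T'}^2-\sum_{t\le T'}(I_t-I_{t-1})^2}{4H}\le\frac H2+\frac T{4H}.$$

Let $r_t^*$ and $I_t^*$ be the revenue and inventory of the optimal pair. Round its bid up and its ask down. The rounded prices have combined reward at least $r_t^*+\lambda_t(I_t^*-I_{t-1}^*)-2/n$. Summation by parts gives
$$\sum_{t\le T'}\lambda_t(I_t^*-I_{t-1}^*)\ge-K-\frac{KT}{2H}.$$
The regret is therefore $O(H+T/n)$ plus the two learners' regrets against fixed prices.

For each learner, use Exp3-IX [KNVM14]. This is exponential weights with rate $\eta$, in which an observed loss of arm $i$ is divided by $o_{t,i}+\eta$, where $o_{t,i}$ is its observation probability. For losses in $[0,1]$ that may depend on the past, its expected regret against any fixed arm is at most
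$$\frac{\ln(n+1)}\eta+2\eta\sum_t\mathbb E\sum_i\frac{p_{t,i}}{o_{t,i}+\eta},$$
where $p_t$ is its sampling distribution.

With two bits, take $o_{t,i}=p_{t,i}$, so the inner sum is at most $n+1$. Choose $n=\lceil T^{1/3}\rceil$ and $\eta=T^{-2/3}$.

With the LOB, let $o_{t,i}$ be the probability of a proposal at least as wide as $i$. The inner sum is then at most $\int_0^1du/(u+\eta)=\ln(1+1/\eta)$. Choose $n=\lceil\sqrt T\rceil$ and $\eta=T^{-1/2}$. ∎

### 7.2 The Inventory Limit and the Grid Are Necessary

**Proposition 7.2.** *Let $T$ be even. If a full-feedback algorithm has expected revenue at least $\rho\cdot\mathrm{OPT}_{\rm Adv}-\ell$ on every sequence, then $\ell\ge\rho T/12$.*

*Proof.* Send $T/2$ sellers of valuation $\frac12$, and let $P$ be the expected number of purchases from them. If no takers follow, then $\mathrm{OPT}_{\rm Adv}=0$ and the expected revenue is at most $-P/2$. Thus $P\le2\ell$. If instead $T/2$ buyers of valuation $\frac34$ follow, then $\mathrm{OPT}_{\rm Adv}=T/8$ and the expected revenue is at most $P/4$. Hence $\rho T/8-\ell\le\ell/2$. ∎

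**Proposition 7.3.** *Against skewed rules with arbitrary real prices, minimax regret is $\Omega(T)$, even with $K=1$ and full feedback.*

*Proof.* We use nested intervals, as in [CCCFL21, VSM26]. Start from $[\frac12-\frac1T,\frac12-\frac1{2T}]$, and repeat the following three rounds.

1. Send a seller whose valuation is the midpoint of the interval.
2. Toss a fair coin. On heads, keep the upper closed third of the interval and send a buyer of valuation $\frac58$. On tails, keep the lower closed third and send a buyer of valuation $\frac34$.
3. Send a seller of valuation $\frac12$.

The learner's expected margin per repetition is at most $\frac18+\frac1T$.

Take $b_0$ in the final interval, together with $b_{-1}=\frac12$, $a_0=\frac34$ and $a_1=\frac58$. This rule accepts the first seller exactly on heads. It then sells at the buyer's valuation, and ends the repetition at inventory zero. Its expected margin per repetition is at least $\frac3{16}$. ∎

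## 8 Final Discussion

The rates of [MRS26] extend to adversarial valuations for fixed quotes with small inventory, including their weak benchmark. They do not extend to $\mathrm{OPT}_{\rm Adv}$, even up to a constant factor in revenue. Against skewed rules, the three feedback models separate. Two bits leave almost linear regret, and the order book no longer attains the full-feedback rate.

### 8.1 Open Problems

- Does Theorem 6.2 hold when crossed sequences and non-staggered rules are both allowed? Two adjacent inventories can then swap, and Lemma 3.1 fails.
- What are the exponents for constant $K$, and what is the optimal dependence on $K$ when it grows polynomially?
- Algorithm 1 enumerates all rules. Can its guarantee be attained in polynomial time?
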